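\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\Csp}{CSP}
\DeclareMathOperator{\lex}{lex}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\Num}{\mathfrak N}
\newcommand{\EI}{\mathcal{EI}}
\newcommand{\opll}{\mathit{ll}}
\newcommand{\opdl}{\mathit{dll}}

\title{Tractable Set Constraints with Cardinalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reasoning about sets often involves reasoning about their sizes. Bodirsky and Hils found a maximal tractable class $\EI$ of set constraints, but these constraints cannot count. We ask what may be said about cardinalities on top of $\EI$ without losing tractability. We work with finite sets, and with finite constraint languages that contain a base of five relations: equicardinality and four relations from $\EI$. We prove that every such language that is definable in Boolean algebra with Presburger arithmetic has a constraint satisfaction problem (CSP) that is in P or NP-complete. If congruences are excluded, there are exactly two maximal tractable classes (unless P${}={}$NP), and both contain the restriction of $\EI$ to finite sets. The first step needs no definability assumption. A permutation-invariant language containing the base is NP-hard unless cardinalities can always be spread arbitrarily far apart, and in that case its CSP is polynomial-time equivalent to a CSP on numbers. For example, the base remains tractable when products of sizes of non-empty sets may be compared, but becomes NP-hard with the single relation $|y|\le 2|x|$.
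\end{abstract}

\section{Introduction}
In a \emph{constraint satisfaction problem} we are given finitely many conditions on some variables, and we have to decide whether they can be met at once. In a \emph{set constraint satisfaction problem} the variables stand for sets, and typical conditions are $x\neq y$ and $x\cap y\subseteq z$. The complexity depends on the \emph{constraint language} $\Gamma$, the collection of relations that the input may use. We write $\Csp(\Gamma)$ for the resulting problem.

Extending work of Drakengren and Jonsson~\cite{DJ}, Bodirsky and Hils~\cite{BH} introduced a large class $\EI$ of set constraints that can be solved in polynomial time. They proved that adding any further relation makes it NP-hard, provided that the relation is definable by a quantifier-free formula in the language of Boolean algebras.

The class $\EI$ is defined by an operation $ei$, which forms the disjoint union of two sets and then passes to the set of its non-empty finite subsets. For finite sets,
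$$|ei(x,y)|=2^{|x|+|y|}-1 .$$
So $ei$ also preserves the relation $|x|=|y|$, to which the maximality theorem does not apply. This suggests the question of the present article: \emph{which constraints on cardinalities can be added to $\EI$ without losing tractability?}

We study it for finite subsets of $\N$, and for finite languages that contain the \emph{base} $\Gamma_0$ consisting of the relations
$$x=\emptyset,\qquad x\cap y=z,\qquad x\neq y,\qquad x\neq y\vee u=v,\qquad |x|=|y| .$$
The first four are from $\EI$. If all relations of such a language are invariant under permutations of $\N$, we call it a \emph{cardinality language}. Its relations may mix Boolean operations and counting in any way.

\paragraph{Contributions and Outline.}
Our main result is that \emph{every cardinality language definable in Boolean algebra with Presburger arithmetic has a CSP that is in P or NP-complete} (Theorem~\ref{thm:main}).

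The first step applies to all cardinality languages (Sections~\ref{sect:lang} and~\ref{sect:stretch}). We associate with $\Gamma$ a language on the natural numbers, and call it \emph{stretchable} if the values in a solution can always be moved apart by arbitrarily large factors. In this case $\Csp(\Gamma)$ is polynomial-time equivalent to the problem on numbers. Otherwise $\Csp(\Gamma)$ is NP-hard (Theorem~\ref{thm:transfer}).

A stretchable Presburger language only sees the order of the cardinalities and their residues. It therefore becomes a language on a densely coloured linear order (Section~\ref{sect:presburger}). We identify two further reasons for hardness, and give an algorithm for all remaining cases (Section~\ref{sect:algorithm}). Order and residues cannot in general be treated separately. The algorithm builds the order greedily, and at each step solves a finite-domain relaxation of the whole instance.

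Section~\ref{sect:max} describes maximal tractable classes. For Boolean combinations of linear inequalities there are exactly two, unless P${}={}$NP. Both contain the restriction of $\EI$ to finite sets, and relations such as $|x|<|y|$ and $|x|+|y|\le|z|$. One also contains $|x|>\min(|y|,|z|)$, and the other contains $2|x|\le|y|+|z|$. We also classify the expansions of $\Gamma_0$ by homogeneous polynomial constraints on sizes of non-empty sets, provided that $|x|\,|y|=|u|\,|v|$ is among them.

\subsection*{Application Areas and Related Literature}
\paragraph{Cardinality Constraints in Verification.}
Quantifier-free Boolean algebra with Presburger arithmetic (QFBAPA) is used to specify data structures, and its satisfiability problem is NP-complete~\cite{KR}. Marnette, Kuncak, and Rinard~\cite{MKR} found a polynomial fragment by requiring instances to have a tree-like shape. We restrict the relations instead, and allow instances of any shape.

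\paragraph{Logics of Size and Probability.}
The closest tractability result that we know is due to Kisby, Blanco, Kruckman, and Moss~\cite{KBKM}. They decide in polynomial time a logic of inclusions and size comparisons between intersections, and an analogous logic for unions. Entailment in the former logic can be expressed with $\Gamma_0$ alone. In probabilistic reasoning, numerical bounds on conditional probabilities lead to NP-hardness already for basic events~\cite{Luk}, and independence statements about arbitrary Boolean events lead to $\exists\mathbb R$-hardness~\cite{IIMM}. Section~\ref{sect:max} yields a tractable fragment in which conditional probabilities of non-empty intersections can be compared with each other.

\paragraph{Temporal Reasoning.}
Bodirsky and K\'ara classified the CSPs of languages definable in $(\mathbb Q;<)$~\cite{BK1}. We take from them the operations $\lex$ and $\opll$, the idea of deriving these from a violation of betweenness, and the scheme of removing or contracting free sets~\cite{BK1,BK2}. What is new in our algorithm is the treatment of colours. Bodirsky and Grzywaczyk~\cite{BG} recently studied another common generalisation of temporal and finite-domain CSPs, built from finitely many separate copies of $(\mathbb Q;<)$. Here the colours are interleaved in a single order.

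\section{Constraint Satisfaction Problems}
Let $\Gamma$ be a finite set of relations on some domain, viewed as a relational structure. An \emph{instance} of $\Csp(\Gamma)$ is a conjunction of \emph{constraints} $R(x_1,\dots,x_k)$ with $R\in\Gamma$, and a \emph{solution} is a satisfying assignment. A relation is \emph{primitive positive (pp) definable} in $\Gamma$ if it can be defined from $\Gamma$ and equality by conjunction and existential quantification. Adding such a relation does not change the complexity of $\Csp(\Gamma)$, up to polynomial-time reductions. A \emph{polymorphism} of $\Gamma$ is an operation that, applied componentwise, preserves all relations of $\Gamma$. See~\cite{Bod} for background.

\begin{thm}[from~\cite{BN}]\label{thm:bn}
In an $\omega$-categorical structure, every relation that is preserved by all polymorphisms is pp definable.
\end{thm}

An operation $t$ of arity $d\ge2$ is \emph{cyclic} if $t(x_1,\dots,x_d)=t(x_2,\dots,x_d,x_1)$ holds identically. An operation $s$ is \emph{Siggers} if $s(x,y,x,z,y,z)=s(y,x,z,x,z,y)$ holds identically.

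\begin{thm}[from~\cite{Sig,BaK,Bul,Zhu}; see~\cite{Bod}]\label{thm:finite}
A finite language on a finite domain has a Siggers polymorphism if and only if it has a cyclic polymorphism. In this case its CSP is in P, and otherwise it is NP-complete.
\end{thm}

\section{Cardinality Languages}\label{sect:lang}
Let $\F$ be the set of finite subsets of $\N=\{0,1,\dots\}$. A \emph{cardinality language} is a finite set of relations on $\F$ that contains $\Gamma_0$, and whose relations are preserved by all permutations of $\N$. A finite universe, when one is wanted, can be represented by an additional variable.

We recall the definition of $\EI$ from~\cite{BH}. For $x,y\subseteq\N$ let $i(x,y)=\{2n\mid n\in x\}\cup\{2n+1\mid n\in y\}$. Code the non-empty finite subsets of $\N$ bijectively by natural numbers, and let $e(x)$ be the set of codes of subsets of $x$. The operation $ei(x,y)=e(i(x,y))$ is injective, commutes with intersections, and maps $(\emptyset,\emptyset)$ to $\emptyset$ and finite sets to finite sets. The class $\EI$ consists of the relations that are preserved by $ei$ and have a quantifier-free definition in the Boolean algebra $\mathcal P(\N)$.

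For $x\in\F^k$ and non-empty $I\subseteq\{1,\dots,k\}$ put $x_I=\bigcap_{j\in I}x_j$. The \emph{profile} of $x$ is the tuple $(|x_I|)_I$. By inclusion and exclusion it determines the sizes of all regions of the Venn diagram, and hence determines $x$ up to a permutation of $\N$. For $R\subseteq\F^k$ and $S\subseteq\N^k$ let
$$\#R=\{\text{profile of }x\mid x\in R\},\qquad \|S\|=\{x\in\F^k\mid(|x_1|,\dots,|x_k|)\in S\}.$$

A relation on $\N$ is \emph{Presburger} if it is defined by a Boolean combination of linear inequalities and linear congruences with integer coefficients. It is \emph{linear} if no congruences are needed. A permutation-invariant relation $R$ on $\F$ is called Presburger or linear if $\#R$ is. The size of any term built with $\cap$, $\cup$, and $\setminus$ is an integer linear combination of entries of the profile. So the Presburger relations on $\F$ are precisely those definable by QFBAPA formulas in set variables, with complements taken relative to a variable.

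\begin{defn}
Let $\Sigma$ be a finite set of relations on $\N$. We put
$$\Gamma(\Sigma)=\Gamma_0\cup\{\|S\|\mid S\in\Sigma\},\qquad \Num(\Sigma)=(\N;\{0\},<,L,(S)_{S\in\Sigma}),$$
where $L(a,b,c,d)$ stands for $a\le b\wedge c\le d\wedge(a=b\rightarrow c=d)$.
\end{defn}

Note that $L(a,b,a,b)$ defines $a\le b$.

\begin{lem}\label{lem:pp}
\begin{enumerate}
\item A cardinality language $\Gamma$ has the same pp definable relations as $\Gamma(\Sigma_\Gamma)$, where $\Sigma_\Gamma=\{\#R\mid R\in\Gamma\}$.
\item For every relation $S$ of $\Num(\Sigma)$, the relation $\|S\|$ is pp definable in $\Gamma(\Sigma)$. In particular, $\Csp(\Num(\Sigma))$ reduces to $\Csp(\Gamma(\Sigma))$ in polynomial time.
\end{enumerate}
\end{lem}
\begin{proof}
We have $x\in R$ if and only if $(x_I)_I\in\|\#R\|$. Conversely, $(y_I)_I\in\|\#R\|$ if and only if there is an $x\in R$ with $|x_I|=|y_I|$ for all $I$. This proves the first statement.

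For the second, $|x|=0$ means $x=\emptyset$, and $|x|<|y|$ holds if and only if there is an $x'\subseteq y$ with $x'\ne y$ and $|x'|=|x|$. Finally, $L(|x|,|y|,|u|,|v|)$ is defined by
$$\exists x',u'\,\big(x'\subseteq y\wedge u'\subseteq v\wedge|x'|=|x|\wedge|u'|=|u|\wedge(x'\ne y\vee u'=v)\big).$$
\end{proof}

It therefore suffices to classify the languages $\Gamma(\Sigma)$.

\section{Stretchable Constraints}\label{sect:stretch}
Let $K\geq 1$. A family of natural numbers is \emph{$K$-sparse} if $b\ge K(a+1)$ whenever $a<b$, where $b$ is a member of the family and $a$ is a member or $0$. An \emph{$n$-map} is a homomorphism to $\Num(\Sigma)$ from the substructure induced on $\{0,\dots,n\}$. Every $n$-map is strictly increasing and fixes $0$. The identity is an $n$-map, and an $n$-map $h$ followed by an $h(n)$-map is again an $n$-map.

\begin{defn}
$\Sigma$ is \emph{stretchable} if for all $n$ and $K$ there is an $n$-map with $K$-sparse image.
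\end{defn}

In this case every satisfiable instance of $\Csp(\Num(\Sigma))$ has a $K$-sparse solution, for every $K$.

\medskip\noindent{\bf Examples.}
\begin{enumerate}
\item The relations $a\ge7$, $2a\le b$, $a+b\le c$, and $2a\le b+c$, together with any congruences modulo $m$, form a stretchable set. Every sufficiently sparse increasing map that fixes $0$ and preserves residues is an $n$-map.
\item A set containing one of $a\le7$, $b=a+1$, or $c\le a+b$ is not stretchable. Consider the images of the tuples $(1)$, $(1,2)$, and $(1,1,2)$, respectively.
\item For a real $\lambda>1$, a set containing $b\le\lambda a$ is not stretchable. Consider $(n,n+1)$ for large $n$.
\end{enumerate}

Sparse numbers leave enough room to realise any compatible pattern of inclusions and intersections. The construction is the usual representation of a semilattice by down-sets, with weights. Compare the operation $e$ of~\cite{BH} and the models built in~\cite{KBKM}.

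\begin{lem}\label{lem:realise}
Let $\preceq$ be a preorder on a finite set $V$, and let $(a_x)_{x\in V}$ be $|V|$-sparse. Suppose that $x\preceq y$ implies $a_x\le a_y$, with equality only if $y\preceq x$, and that $a_x=0$ implies $x\preceq y$ for all $y$. Then there is an $s\colon V\to\F$ such that
\begin{itemize}
\item $|s(x)|=a_x$;
\item $s(x)\subseteq s(y)$ if and only if $x\preceq y$;
\item $s(z)=s(x)\cap s(y)$ whenever $z$ is a greatest lower bound of $x$ and $y$.
\end{itemize}
\end{lem}
\begin{proof}
Let $P$ be the partial order of those equivalence classes $p$ of $\preceq$ whose common value $a_p$ is positive. Define recursively $w_p=a_p-\sum_{q\in P,\,q\prec p}w_q$. By induction $0<w_p\le a_p$, because the sum has fewer than $|V|$ terms and each satisfies $0<w_q\le a_q<a_p/|V|$. Choose pairwise disjoint blocks $B_p\subseteq\N$ with $|B_p|=w_p$, and let $s(x)$ be the union of the $B_p$ with $p\preceq x$. The first and third property hold by construction. The second holds since all blocks are non-empty, and since an $x$ with $a_x=0$ lies below everything.
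\end{proof}

\begin{prop}\label{prop:reduce}
If $\Sigma$ is stretchable, then $\Csp(\Gamma(\Sigma))$ reduces to $\Csp(\Num(\Sigma))$ in polynomial time.
\end{prop}
\begin{proof}
Let $\Phi$ be an instance with variables $V$. For $x,y\in V$ we introduce a number variable $a_{xy}=a_{yx}$, write $a_x$ for $a_{xx}$, and require $a_{xy}\le a_x$. Let $x\preceq y$ abbreviate the equation $a_{xy}=a_x$. We require that $\preceq$ is transitive, and translate the constraints of $\Phi$ as follows.
\begin{center}
\begin{tabular}{l|l}
$x\cap y=z$ & $z\preceq x$, \ $z\preceq y$, \ and $(w\preceq x\wedge w\preceq y)\to w\preceq z$ for all $w\in V$\\
$x\ne y$ & $\neg(x\preceq y\wedge y\preceq x)$\\
$x\ne y\vee u=v$ & $(x\preceq y\wedge y\preceq x)\to u\preceq v$, \ and the same with $v\preceq u$\\
$x=\emptyset$, \ $|x|=|y|$, \ $\|S\|(x_1,\dots,x_k)$ & $a_x=0$, \ $a_x=a_y$, \ $S(a_{x_1},\dots,a_{x_k})$
\end{tabular}
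\end{center}
All of this is pp definable in $\Num(\Sigma)$. Indeed, given $a\le b$, $a'\le b'$, and $c\le d$, the implication $(a=b\wedge a'=b')\to c=d$ is equivalent to $\exists w\,(L(a,b,c,w)\wedge L(a',b',w,d))$. A negative clause is obtained by using new variables with $c<d$.

A solution of $\Phi$ gives the solution $a_{xy}=|x\cap y|$ of the new instance. Conversely, if the new instance is satisfiable, it has a $|V|$-sparse solution. There, $x\preceq y$ implies $a_x=a_{xy}\le a_y$, and equality gives $y\preceq x$. Moreover, $a_x=0$ forces $a_{xy}=a_x$. So Lemma~\ref{lem:realise} applies and yields a solution of $\Phi$.
\end{proof}

If $\Sigma$ is not stretchable, then some ratio of sizes is bounded, but we have no control over the bound. We therefore reduce from a problem with a gap.

\begin{thm}[special case of the main theorem of~\cite{GL}]\label{thm:gl}
For every $n\ge2$ it is NP-hard to distinguish hypergraphs that have a vertex colouring with $n$ colours in which every edge receives all colours, from hypergraphs in which every set of at least half of the vertices contains an edge.
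\end{thm}

\begin{prop}\label{prop:nonstretch}
If $\Sigma$ is not stretchable, then $\Csp(\Gamma(\Sigma))$ is NP-hard.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:pp}, for each $n$ there is a pp formula $\delta_n(y_0,\dots,y_n)$ over $\Gamma(\Sigma)$ which says that $j\mapsto|y_j|$ is an $n$-map.

Suppose first that for some $n\ge1$ all $n$-maps fix $1$. Then $\delta_n$ yields a pp definition of $|y|=1$, and we reduce from 3SAT. Take one such $y$, and a variable $x_\ell\subseteq y$ for each literal $\ell$. Require $x_\ell\ne x_{\neg\ell}$, and for each clause $\ell_1\vee\ell_2\vee\ell_3$ require $x_{\neg\ell_1}\cap x_{\neg\ell_2}\cap x_{\neg\ell_3}=\emptyset$. The solutions correspond to the satisfying assignments.

Suppose next that for some $n\ge2$ every $n$-map $h$ satisfies $h(j+1)<2h(j)$ for some $1\le j<n$. We reduce from Theorem~\ref{thm:gl} with this $n$. Given a hypergraph, take $\delta_n(y_0,\dots,y_n)$, and add for all $1\le j<n$, all vertices $v$, and all edges $E$ the constraints
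$$z_{j,v}\subseteq y_{j+1},\qquad|z_{j,v}|=|y_j|,\qquad\bigcap_{u\in E}z_{j,u}=\emptyset .$$
Assume that $\chi$ is a colouring in which every edge receives all of the colours $1,\dots,n$. Put $y_j=\{1,\dots,j\}$ and $z_{j,v}=y_{j+1}\setminus\{\min(\chi(v),j+1)\}$. This is a solution, because each $c\in y_{j+1}$ is omitted by a vertex of colour $c$ in $E$. Conversely, in any solution there is a $j$ such that every $z_{j,v}$ contains more than half of $y_{j+1}$. Then some point of $y_{j+1}$ lies in $z_{j,v}$ for more than half of the vertices $v$, and these vertices contain no edge.

It remains to show that $\Sigma$ is stretchable when neither case applies. Then for every $n$ there is an $n$-map with $h(1)\ge2$, and there is one with $h(j+1)\ge2h(j)$ for all $1\le j<n$. A map of the first kind increases every positive number, so composing $K$ of them gives an $n$-map whose positive values are at least $K$. After we apply a map of the second kind, consecutive positive values differ by at least $K$. After we apply another one, their ratios are at least $2^K\ge2K$. The result is $K$-sparse.
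\end{proof}

Together with Lemma~\ref{lem:pp}, the two propositions give the following.

\begin{thm}\label{thm:transfer}
Let $\Sigma$ be any finite set of relations on $\N$. If $\Sigma$ is stretchable, then $\Csp(\Gamma(\Sigma))$ and $\Csp(\Num(\Sigma))$ are polynomial-time equivalent. Otherwise $\Csp(\Gamma(\Sigma))$ is NP-hard.
\end{thm}

\section{Presburger Constraints}\label{sect:presburger}
Let $\Sigma$ be a finite set of Presburger relations, and let $m\ge1$ be a common multiple of the moduli in their definitions. Put $D=\mathbb Q_{\ge0}$ and $C=\Z_m\cup\{*\}$. Fix a colouring $\kappa\colon D\to C$ in which $0$ is the only element of colour $*$, every positive integer is coloured by its residue, and every colour in $\Z_m$ is dense.

The \emph{type} of a tuple over $D$ consists of the order relations and equalities between its entries, together with their colours. By back-and-forth, tuples of the same type differ by an automorphism of the coloured order. For every $K$, each type is realised by a $K$-sparse tuple of integers.

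\begin{lem}
For large $K$, whether a $K$-sparse tuple belongs to a relation of $\Num(\Sigma)$ depends only on its type.
\end{lem}
\begin{proof}
This is clear for congruences. In an expression $\lambda_0+\sum_j\lambda_ja_j$, collect the terms with equal $a_j$. Let $K>|\lambda_0|+\sum_j|\lambda_j|$. Then the sign of the expression is that of the non-zero collected coefficient with the largest positive $a_j$. If there is none, the expression equals $\lambda_0$.
\end{proof}

For a relation $S$ of $\Num(\Sigma)$, let $S^\infty$ be the set of all tuples over $D$ that have the type of a $K$-sparse tuple in $S$, for large $K$. Let $\Delta$ be the structure on $D$ with these relations. It is $\omega$-categorical, and its relations $\{0\}$, $<$, and $L$ have the same definitions as over $\N$. Every assignment has the type of a sparse one, and on sparse assignments $\Delta$ and $\Num(\Sigma)$ agree. This shows the following.

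\begin{fact}\label{fact:limit}
If $\Sigma$ is stretchable, then $\Csp(\Num(\Sigma))$ and $\Csp(\Delta)$ have the same satisfiable instances.
\end{fact}

Let $S$ be a $k$-ary relation of $\Delta$, let $l\ge1$, and let $\rho\colon\{1,\dots,k\}\to\{0,\dots,l\}$ be a map whose image contains $1,\dots,l$. The corresponding \emph{residue relation} on $\Z_m$ is
$$\big\{(\kappa(v_1),\dots,\kappa(v_l))\;\big|\;0=v_0<v_1<\dots<v_l,\ (v_{\rho(1)},\dots,v_{\rho(k)})\in S\big\}.$$
There are finitely many of these. Fix positive elements $a<b<c$ of colour $0\in\Z_m$, and consider two conditions.
\begin{itemize}
\item[(O)] $\Delta$ has a binary polymorphism $f$ such that $f(b,b)$ is not strictly between $f(a,c)$ and $f(c,a)$.
\item[(R)] Some cyclic operation $t$ on $\Z_m$ preserves all residue relations.
\end{itemize}

\begin{prop}\label{prop:hard}
If {\rm(O)} or {\rm(R)} fails, then $\Csp(\Delta)$ is NP-hard.
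\end{prop}
\begin{proof}
Let $P$ consist of the triples $(f(a,c),f(b,b),f(c,a))$, where $f$ ranges over the binary polymorphisms. It is preserved by all polymorphisms, and so it is pp definable by Theorem~\ref{thm:bn}. It contains $(a,b,c)$ and $(c,b,a)$, and hence all strictly monotone triples of colour $0$. If (O) fails, then all triples in $P$ are strictly monotone. Then $\Csp(\{P\})$ is the betweenness problem, which is NP-hard~\cite{Opa}.

Suppose that (R) fails. Let $k$ bound the arities of the residue relations, and let $n=k\,m^{m^6}$. Let $T$ be the structure on $\{1,\dots,n\}\times\Z_m$ that has the \emph{levels} $\{j\}\times\Z_m$ as unary relations, and that has for each $l$-ary residue relation $Q$ and all $j_1<\dots<j_l$ the relation
$$\big\{((j_1,c_1),\dots,(j_l,c_l))\mid(c_1,\dots,c_l)\in Q\big\}.$$
A Siggers polymorphism of $T$ would induce a Siggers operation on $\Z_m$ at each level. At least $k$ levels would carry the same operation, and this operation would preserve all residue relations. By Theorem~\ref{thm:finite} this is impossible, so $\Csp(T)$ is NP-hard.

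We reduce $\Csp(T)$ to $\Csp(\Delta)$. Each constraint prescribes the levels of its variables, and we may assume that every variable is assigned exactly one level. Add a variable $z$ with $z=0$. Require $z<x$ for all other variables $x$, and $x<y$ whenever $x$ has a lower level than $y$. Drop the level constraints. Replace each constraint on $(x_1,\dots,x_l)$ that stems from $S$ and $\rho$ by $S(x_{\rho(1)},\dots,x_{\rho(k)})$, where $x_0=z$. The colours of a solution of the new instance solve the old one. The converse holds because each colour is dense.
\end{proof}

We now extract two ways of combining tuples from (O). Finite coloured linear orders have the Ramsey property~\cite{KPT}, so the canonisation lemma of Bodirsky, Pinsker, and Tsankov applies in the following form.

\begin{fact}[from Section~4.5 in~\cite{BPT}]\label{fact:canon}
Every binary polymorphism of $\Delta$ agrees on $\{a,b,c\}^2$ with a polymorphism $f$ that is \emph{canonical}: for tuples $p,q$ of equal length, the type of $f(p,q)$ depends only on the types of $(p,a,b,c)$ and $(q,a,b,c)$.
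\end{fact}

A \emph{cut} of a tuple $p$ is a partition of its coordinates into a \emph{lower part} $\{j\mid p_j<\theta\}$ and an \emph{upper part} $\{j\mid p_j\ge\theta\}$, for some $\theta>0$. Either part may be empty.

\begin{lem}\label{lem:ops}
Assume {\rm(O)}. There are maps $g,g_-,g_+\colon C^2\to C$ such that the following holds for every pp definable relation $S$ of $\Delta$ and all $p,q\in S$.
\begin{enumerate}
\item There is a tuple $\lex(p,q)\in S$ whose entries are ordered as the pairs $(p_j,q_j)$ are ordered lexicographically. Its $j$-th entry has colour $g(\kappa(p_j),\kappa(q_j))$, and is $0$ if and only if $p_j=q_j=0$.
\item For every cut of $p$ there is an $r\in S$ whose entries on the lower part are smaller than those on the upper part. The colour of $r_j$ is $g_-(\kappa(p_j),\kappa(q_j))$ on the lower part and $g_+(\kappa(p_j),\kappa(q_j))$ on the upper part. Moreover, $q_j<q_{j'}$ implies $r_j<r_{j'}$ for all $j,j'$ in the \emph{retained} part.
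\end{enumerate}
The retained part is either always the upper part (the \emph{min case}) or always the lower part (the \emph{max case}).
\end{lem}
\begin{proof}
Let $f$ be a canonical witness of (O). It preserves $\le$, and $f(0,0)=0$. Suppose that $f(x,y)=f(x',y)$ for some $x<x'$. For $u<u'$ and any $v$, applying $f$ to the tuples $(x,x',u,u')$ and $(y,y,v,v)$ from $L$ gives $f(u,v)=f(u',v)$. So $f$ depends only on its second argument. As $f$ preserves $<$, this contradicts (O). By symmetry, $f$ is strictly increasing in each argument.

By (O), either $f(b,b)\ge f(a,c),f(c,a)$ or $f(b,b)\le f(a,c),f(c,a)$. The first alternative will give the min case, and there we let $H$ be the open interval $(b,c)$. Otherwise we let $H=(a,b)$.

Consider $u<u'$ and $v<v'$ of colour $0$ in $H$. By canonicity, the comparison of $f(u',v)$ with $f(u,v')$ always has the same outcome. It is not equality, since we can vary $u'$. After exchanging the arguments of $f$ if necessary, we have $f(u',v)<f(u,v')$. It follows that
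\begin{equation}\label{eq:dom}
f(x,y)<f(x',y')\quad\text{for all }x,y,x',y'\in H\cup\{0\}\text{ with }x'\ne0\text{ and }y<y'.
\end{equation}
Indeed, we can choose $u,u',v,v'$ as above with $u<x'$, $x<u'$, and $y<v<v'<y'$. Then $f(x,y)<f(u',v)<f(u,v')<f(x',y')$.

For the first statement, let $p\circ q=f(\tilde q,\tilde p)\in S$, where $\tilde p$ and $\tilde q$ have the types of $p$ and $q$ and have all their positive entries in $H$. The colour of $(p\circ q)_j$ depends only on the colours of $p_j$ and $q_j$, and this entry vanishes exactly when both do. If $p_j=p_{j'}$, then $p\circ q$ orders the coordinates $j,j'$ as $q$ does. If $p_j<p_{j'}$ and $q_{j'}\ne0$, then $(p\circ q)_j<(p\circ q)_{j'}$ by~\eqref{eq:dom}. Since $p\circ q$ is positive wherever $p$ is, $\lex(p,q)=p\circ(p\circ q)$ is as required.

For the second statement, let $p'=\lex(p,q)$ and $q'=\lex(q,p)$. The given cut is also a cut of $p'$. The tuples $p'$ and $q'$ have the same zeros, all in the lower part. Without changing types, move the positive entries of $q'$ into $H$, and move those of $p'$ as follows.
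\begin{itemize}
\item In the min case, the lower part goes into $(0,a)$ and the upper part into $H$.
\item In the max case, the lower part goes into $H$ and the upper part into $(c,\infty)$.
\end{itemize}
Let $r=f(p',q')$. For $j$ in the lower and $j'$ in the upper part, we get $r_j<f(a,c)\le f(b,b)<r_{j'}$ in the min case, and $r_j<f(b,b)\le f(c,a)<r_{j'}$ in the max case. The claim about the retained part follows from~\eqref{eq:dom}, and the claim about colours from canonicity.
\end{proof}

\section{Algorithm for Presburger Constraints}\label{sect:algorithm}
In this section we assume (O) and (R), and solve $\Csp(\Delta)$ in polynomial time. We describe the min case. In the max case, minima are replaced by maxima and inequalities between values are reversed. The one further change is indicated in the proof of Lemma~\ref{lem:complete}.

Condition (R) only lets us combine tuples that are ordered in the same way, and the order is not known in advance. We therefore combine colours formally, and evaluate the result once the order has been found. This is a variant of the free structures of~\cite{BBKO}.

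Let $X$ be the finite set of all functions $\xi\colon\Z_m^C\to\Z_m$. The operation $t$ from (R) acts on $X$ pointwise and is cyclic there. Each colour $\gamma\in C$ gives an element $\hat\gamma\in X$, defined by $\hat\gamma(v)=v(\gamma)$. For $P\subseteq D^k$, let $\langle P\rangle\subseteq X^k$ be the closure under $t$ of the tuples $(\widehat{\kappa(p_1)},\dots,\widehat{\kappa(p_k)})$ with $p\in P$. Every map $h\colon C^2\to C$ lifts to $X$ by
$$\hat h(\xi,\eta)(v)=\xi\Big(\gamma\mapsto\eta\big(\gamma'\mapsto v(h(\gamma,\gamma'))\big)\Big).$$

\begin{lem}\label{lem:lift}
Let $P,Q,R\subseteq D^k$ and $h_1,\dots,h_k\colon C^2\to C$. Suppose that for all $p\in P$ and $q\in Q$ there is an $r\in R$ with $\kappa(r_j)=h_j(\kappa(p_j),\kappa(q_j))$ for all $j$. Then $(\hat h_j(\xi_j,\eta_j))_j\in\langle R\rangle$ for all $\xi\in\langle P\rangle$ and $\eta\in\langle Q\rangle$.
\end{lem}
\begin{proof}
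We have $\hat h(\hat\gamma,\hat\gamma')=\widehat{h(\gamma,\gamma')}$, so the claim holds for generators. The value $\hat h(\hat\gamma,\eta)(v)$ is the value of $\eta$ at a point that does not depend on $\eta$. Hence $\eta\mapsto\hat h(\hat\gamma,\eta)$ commutes with $t$, and the claim holds whenever $\xi$ is a generator. For the same reason $\xi\mapsto\hat h(\xi,\eta)$ commutes with $t$ for every fixed $\eta$, which gives the general case.
\end{proof}

Let $\Phi$ be an instance with variables $V$. We may assume that every variable occurs in a constraint, and that $\Phi$ contains a constraint $z=0$. We regard each constraint as a pair $(\sigma,S)$. Here $\sigma\subseteq V$ consists of its variables and $z$, and $S\subseteq D^\sigma$ is the set of satisfying assignments that map $z$ to $0$. The relations $S$ are pp definable, and up to renaming of variables only finitely many can occur.

Suppose that a subset $S'\subseteq S$ has been chosen for each constraint. We call this family \emph{consistent} if there is a $\xi\colon V\to X$ such that $\xi|_\sigma\in\langle S'\rangle$ for all constraints. In a consistent family every $S'$ is non-empty.

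\begin{defn}
Let $F\subseteq U\subseteq V$. If $F\cap\sigma=\emptyset$, put $S[U,F]=S$. Otherwise, let $S[U,F]$ consist of those $p\in S$ whose minimum on $U\cap\sigma$ is attained exactly on $F\cap\sigma$. We say that $F$ is \emph{free in $U$} if $F\ne\emptyset$ and the family of the sets $S[U,F]$ is consistent.
\end{defn}

\begin{lem}\label{lem:compute}
Given $\Phi$ and $U$, one can in polynomial time find an inclusion-minimal free set in $U$, or determine that there is none.
\end{lem}
\begin{proof}
Let $Y=X\times\{0,1\}$, and write $1_G$ for the indicator function of $G$. Replace each constraint $(\sigma,S)$ by the relation
$$\big\{(\xi,1_G)\in Y^\sigma\;\big|\;G\subseteq U\cap\sigma,\ \xi\in\langle S[U,G]\rangle\big\}.$$
A non-empty set $F$ is free in $U$ if and only if the new instance has a solution of the form $(\xi,1_F)$. All relations that can arise in this way, together with $X\times\{0\}$ and $X\times\{1\}$, form a fixed finite language on $Y$. We show that it has a cyclic polymorphism.

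If $p\in S[U,G]$ and $q\in S[U,G']$, then $\lex(p,q)\in S[U,G\cap G']$. This is trivial if $G\cap G'=\emptyset$, and otherwise follows from the definition of the lexicographic order. By Lemma~\ref{lem:lift}, the product
$$(\xi,\beta)\cdot(\eta,\beta')=(\hat g(\xi,\eta),\beta\beta')$$
is therefore a polymorphism. Let $d$ be the arity of $t$. For $y_1,\dots,y_d\in Y$, form the $d$ products $y_j\cdot y_{j+1}\cdots y_{j+d-1}$, bracketed from the left and with indices modulo $d$. They have the form $(\xi_1,\beta),\dots,(\xi_d,\beta)$ with a common $\beta$. Put $w(y_1,\dots,y_d)=(t(\xi_1,\dots,\xi_d),\beta)$. This operation is cyclic. It is a polymorphism because each $\langle S[U,G]\rangle$ is closed under $t$.

By Theorem~\ref{thm:finite}, and using the two unary relations, we can decide in polynomial time whether a given $W\subseteq U$ contains a set that is free in $U$. Starting with $W=U$, we delete elements as long as this remains true. The final $W$ is a minimal free set.
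\end{proof}

\begin{lem}\label{lem:sound}
Let $s$ be a solution of $\Phi$, and let $U\ne\emptyset$. Then there is a free set in $U$, and $s$ is constant on every minimal one.
\end{lem}
\begin{proof}
The set on which $s|_U$ attains its minimum is free, as witnessed by $\eta(x)=\widehat{\kappa(s(x))}$. Now let $F$ be any free set, with witness $\xi$, and let $F'$ be the set on which $s|_F$ attains its minimum. For every constraint and every $p\in S[U,F]$ we have $\lex(p,s|_\sigma)\in S[U,F']$. By Lemma~\ref{lem:lift}, the map $x\mapsto\hat g(\xi(x),\eta(x))$ shows that $F'$ is free. If $F$ is minimal, then $F'=F$.
\end{proof}

\begin{lem}\label{lem:complete}
Suppose that $V=\{x_1,\dots,x_n\}$, and that $\{x_j\}$ is free in $\{x_j,\dots,x_n\}$ for every $j$. Then $\Phi$ has a solution.
\end{lem}
\begin{proof}
A constraint containing $x_1$ has a tuple in which $x_1$ is the unique minimum. Hence $x_1=z$. In the max case we get $x_n=z$ instead: otherwise a constraint containing $x_n$ would have a tuple in which $z$ is larger than $x_n$.

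For $k\le j$, let $S_{k,j}$ consist of all $p\in S$ such that
$$p(x_l)<p(x_{l'})\quad\text{whenever }x_l,x_{l'}\in\sigma,\ \ k\le l\le j,\ \ l<l'.$$
By assumption the family $S_{j,j}$ is consistent for every $j$. We claim that for $k<j$, consistency of the families $S_{1,k}$ and $S_{k+1,j}$ implies that of $S_{k,j}$.

Let $p\in S_{1,k}$ and $q\in S_{k+1,j}$. The partition of $\sigma$ into the variables with index at most $k$ and the remaining ones is a cut of $p$, since it respects the order of $p$ and has $z$ in its lower part. The retained part consists of the variables with index greater than $k$. So the tuple $r$ from Lemma~\ref{lem:ops} lies in $S_{k,j}$. Which of $g_-$ and $g_+$ gives its colour at $x_l$ depends only on whether $l\le k$, and not on the constraint or on $p$ and $q$. We can therefore apply the corresponding lifted map at each variable to the two given witnesses. By Lemma~\ref{lem:lift} this proves the claim.

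It follows by induction on $j$ that $S_{1,j}$ is consistent: start from $S_{j,j}$, and apply the claim for $k=j-1,\dots,1$. Let $\xi$ witness the consistency of $S_{1,n}$.

Let $v_0\colon C\to\Z_m$ be the identity on $\Z_m$, with $v_0(*)=0$. Choose values $0=s(x_1)<s(x_2)<\dots<s(x_n)$ such that $\kappa(s(x))=\xi(x)(v_0)$ for all $x\ne z$. Consider a constraint $(\sigma,S)$. The set $S_{1,n}$ is non-empty, and consists of the tuples of $S$ that are ordered like $s|_\sigma$. If $\sigma=\{z\}$, we are done. Otherwise the colours of these tuples on $\sigma\setminus\{z\}$ form a residue relation, which is closed under $t$. Evaluation at $v_0$ commutes with $t$ and maps $\hat\gamma$ to $\gamma$ for $\gamma\in\Z_m$. Hence the colours of $s$ belong to this residue relation. So $s|_\sigma$ has the type of a tuple in $S$, and $s$ is a solution.
\end{proof}

\begin{figure}[h]
\begin{center}
\small
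\fbox{\begin{tabular}{l}
Solve($\Phi$)\\
// Input: an instance $\Phi$ of $\Csp(\Delta)$ with variables $V$\\
// Accepts iff $\Phi$ has a solution\\
$U:=V$\\
While $U\ne\emptyset$ do\\
\hspace{.5cm} If there is no free set in $U$, then reject.\\
\hspace{.5cm} Compute a minimal free set $F$ in $U$.\\
\hspace{.5cm} If $|F|>1$, then identify the variables of $F$ in $\Phi$ and restart.\\
\hspace{.5cm} $U:=U\setminus F$\\
Loop\\
Accept
\end{tabular}}
\end{center}
\caption{Algorithm for languages satisfying (O) and (R).}\label{fig:solve}
\end{figure}

\begin{thm}\label{thm:main}
Let $\Sigma$ be a finite set of Presburger relations. If $\Sigma$ is stretchable and $\Delta$ satisfies {\rm(O)} and {\rm(R)}, then $\Csp(\Gamma(\Sigma))$ is in P. Otherwise it is NP-complete. In particular, the CSP of every cardinality language of Presburger relations is in P or NP-complete.
\end{thm}
\begin{proof}
The problem is in NP because satisfiability for QFBAPA is~\cite{KR}. If $\Sigma$ is not stretchable, it is NP-hard by Theorem~\ref{thm:transfer}. Otherwise it is equivalent to $\Csp(\Delta)$, by Theorem~\ref{thm:transfer} and Fact~\ref{fact:limit}. If (O) or (R) fails, then Proposition~\ref{prop:hard} gives hardness.

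If both hold, we use the algorithm in Figure~\ref{fig:solve}. It restarts fewer than $|V|$ times, and so runs in polynomial time by Lemma~\ref{lem:compute}. By Lemma~\ref{lem:sound}, the identifications do not affect satisfiability, and a satisfiable instance is never rejected. By Lemma~\ref{lem:complete}, an accepted instance is satisfiable. The last statement follows from Lemma~\ref{lem:pp}.
\end{proof}

\section{Maximality}\label{sect:max}
For linear relations we can take $m=1$, and the classification becomes a condition on single relations. We use the operation $\opll$ of~\cite{BK2} and its dual, adapted to an order with a least element.

Order $D^2$ by placing the pairs $(x,y)$ with $x<1$ first, lexicographically with priority to $x$. Place the other pairs after them, lexicographically with priority to $y$. Let $\opll\colon D^2\to D$ be an embedding of this order with $\opll(0,0)=0$. Define $\opdl$ in the same way, but with priority to $y$ on the first part and to $x$ on the second.

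Both operations are injective and increasing in each argument, so they preserve $\{0\}$, $<$, and $L$. Both violate betweenness as in (O): use $a<1<b<c$ for $\opll$ and $a<b<1<c$ for $\opdl$. The choice of $a,b,c$ in (O) is immaterial, since we can compose with automorphisms.

\begin{defn}
A linear relation $S$ on $\N$ is \emph{min-admissible} if $S\subseteq S^\infty$ and $\opll$ preserves $S^\infty$. It is \emph{max-admissible} if $S\subseteq S^\infty$ and $\opdl$ preserves $S^\infty$. We write $\mathcal C_{\min}$ and $\mathcal C_{\max}$ for the classes of linear relations $R$ on $\F$ such that $\#R$ is min-admissible and max-admissible, respectively.
\end{defn}

\begin{thm}\label{thm:linear}
Let $\Gamma$ be a cardinality language of linear relations. If $\Gamma\subseteq\mathcal C_{\min}$ or $\Gamma\subseteq\mathcal C_{\max}$, then $\Csp(\Gamma)$ is in P. Otherwise it is NP-complete.
\end{thm}
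\begin{proof}
Let $\Sigma=\Sigma_\Gamma$. For $m=1$, strictly increasing maps that fix $0$ preserve types. Hence $\Sigma$ is stretchable if and only if $S\subseteq S^\infty$ for all $S\in\Sigma$. Condition (R) is trivial. By Theorem~\ref{thm:main} and the remarks above, it remains to derive from (O) that $\opll$ or $\opdl$ is a polymorphism of $\Delta$.

Suppose that we are in the min case, and let $p,q$ belong to a relation of $\Delta$. Add a coordinate that is constrained to be $0$, and impose equality between all coordinates $j,j'$ with $(p_j,q_j)=(p_{j'},q_{j'})$. We work in the resulting pp definable relation. Start with $r=\lex(q,p)$. Repeatedly replace $r$ by the result of Lemma~\ref{lem:ops}(2), applied to $\lex(p,q)$ and $r$. Use first the cut with lower part $\{j\mid p_j<1\}$, and then all cuts with smaller lower parts, in decreasing order. The final tuple satisfies all strict inequalities that hold in $\opll(p,q)$, and its equalities and zeros have been imposed. So it has the type of $\opll(p,q)$.

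In the max case we obtain $\opdl(p,q)$ in the same way, by shrinking the upper part instead.
\end{proof}

\begin{prop}\label{prop:ei}
The restriction to $\F$ of every relation from $\EI$ belongs to $\mathcal C_{\min}\cap\mathcal C_{\max}$.
\end{prop}
\begin{proof}
Let $R\subseteq\F^k$ be such a restriction. Membership in $R$ depends only on which regions of the Venn diagram are non-empty, so $R$ is linear. Let $x,y\in R$, and let $u=ei(x,y)\in R$. Then $u_I=ei(x_I,y_I)$, and $u_I\subseteq u_J$ if and only if $x_I\subseteq x_J$ and $y_I\subseteq y_J$.

Each non-empty $u_I$ has a point that lies in no $u_J\subsetneq u_I$, namely the code of $i(x_I,y_I)$. This point belongs to $u_j$ exactly when $u_I\subseteq u_j$. So the non-empty regions inside $u_1\cup\dots\cup u_k$ are given by the index sets $\{j\mid u_I\subseteq u_j\}$ with $u_I\ne\emptyset$.

Let $(r_I)_I$ be a sufficiently sparse tuple such that $r_I$ is a strictly monotone function of the set $u_I$, and vanishes exactly when $u_I=\emptyset$. Apply Lemma~\ref{lem:realise} with $I\preceq J$ defined by $u_I\subseteq u_J$. The tuple $(s(\{1\}),\dots,s(\{k\}))$ has profile $r$, and its blocks occupy exactly the regions just described. Hence it belongs to $R$, and $r\in\#R$.

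Taking $y=x$, and $r$ of the same type as the profile of $x$, we get $\#R\subseteq(\#R)^\infty$. For $p,q\in(\#R)^\infty$, take $x,y\in R$ whose profiles have the types of $p$ and $q$. Then $r$ may be given the type of $\opll(p,q)$ or of $\opdl(p,q)$. So both operations preserve $(\#R)^\infty$.
\end{proof}

If $S\subseteq\N^k$ is min-admissible, then $\|S\|\in\mathcal C_{\min}$. Indeed, $\#\|S\|$ is obtained by imposing $S$ on $k$ coordinates of $\#(\F^k)$, which is min-admissible by Proposition~\ref{prop:ei}. The same holds for max.

\medskip\noindent{\bf Examples.}
\begin{enumerate}
\item Both classes contain $|x|=|y|$, $|x|\ne|y|$, $|x|<|y|$, $|x|\ge7$, and $|x|+|y|\le|z|$. For the last one, $S^\infty$ is defined by $L(a,c,0,b)\wedge L(b,c,0,a)$.
\item The class $\mathcal C_{\min}$ contains $|x|>\min(|y|,|z|)$, and $\mathcal C_{\max}$ contains $|x|<\max(|y|,|z|)$. The conjunction of these two relations expresses betweenness and is NP-hard. By Theorem~\ref{thm:linear}, and unless P${}={}$NP, there are thus exactly two maximal classes of linear relations that contain $\Gamma_0$ and whose finite subsets are all tractable.
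\item The class $\mathcal C_{\max}$ contains $2|x|\le|y|+|z|$. Here $S^\infty$ is defined by $a<\max(b,c)\vee a=b=c$. The reverse inequality is NP-hard together with $\Gamma_0$, since $(2,1,3)$ cannot be stretched.
\item If $\Sigma$ consists of min-admissible relations and linear congruences modulo $m$, then $\Csp(\Gamma(\Sigma))$ is in P. For (O), choose $\opll$ so that $\opll(x,y)$ has the residue of $x$, counting $0$ as having residue $0$. For (R), take the sum of $m+1$ arguments. The same holds for max.
\item Let $\Sigma$ consist of the two relations on positive integers ``$\min(a,b,c)$ is odd'' and ``$\min(a,b,c)$ is even''. Forgetting the order leaves monotone 3SAT on the parities. Nevertheless $\Csp(\Gamma(\Sigma))$ is in P. For (O), let $\opll$ take the colour of the argument that has priority. For (R), take the majority operation.
\end{enumerate}

Theorem~\ref{thm:transfer} also applies beyond Presburger arithmetic. Call $S\subseteq\N_{>0}^k$ \emph{homogeneous} if it is defined by a Boolean combination of inequalities $P\ge0$, where each $P$ is a homogeneous polynomial with integer coefficients. An example is
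$$M=\{(a,b,c,d)\in\N_{>0}^4\mid ab=cd\}.$$
Fix such a definition of $S$. Let $S^{\log}$ be the set of $u\in\mathbb R^k$ such that $(2^{\tau u_1},\dots,2^{\tau u_k})$ satisfies it for all large real $\tau$.

For $P(x)=\sum_\alpha\lambda_\alpha x^\alpha$, collect the terms for which the inner products $\alpha\cdot u$ are equal. The eventual sign of $P(2^{\tau u})$ is that of the non-zero collected coefficient with the largest $\alpha\cdot u$, and is $0$ if there is none. So $S^{\log}$ is \emph{semilinear}, that is, a Boolean combination of rational half-spaces. It is also preserved by all increasing affine maps of $\mathbb R$.

A subset of $\mathbb R^k$ is \emph{essentially convex} if it omits only finitely many points of the segment between any two of its points.

\begin{thm}[from~\cite{BJO}]\label{thm:bjo}
The CSP of an expansion of $(\mathbb R;x+y=z,\le,\{1\})$ by finitely many semilinear relations is in P if all of them are essentially convex, and is NP-hard otherwise.
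\end{thm}

\begin{thm}\label{thm:mult}
Let $\Sigma$ be a finite set of homogeneous relations that contains $M$. Then $\Csp(\Gamma(\Sigma))$ is in P if every $S\in\Sigma$ has the following two properties, and is NP-hard otherwise.
\begin{enumerate}
\item If $a\in S$, then $(a_1^\tau,\dots,a_k^\tau)\in S$ for all large integers $\tau$.
\item $S^{\log}$ is essentially convex.
\end{enumerate}
\end{thm}
\begin{proof}
We first show that (1) holds for all $S\in\Sigma$ if and only if $\Sigma$ is stretchable. Under (1), the map $j\mapsto Kj^\tau$ is a $K$-sparse $n$-map for large $\tau$. Conversely, let $\Sigma$ be stretchable and $a\in S$, and take a $K$-sparse $n$-map $h$ with $n$ and $K$ large. Since $h$ preserves $M$, we have $h(j)h(j')=h(1)h(jj')$ for positive $j,j'$ with $jj'\le n$. For a polynomial $P$ of degree $d\ge1$ in the definition of $S$, this gives
$$P(h(a))=h(1)^{d-1}\sum_\alpha\lambda_\alpha h(a^\alpha).$$
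By sparseness, the sign of this sum is found by collecting the terms with equal $a^\alpha$ and taking the leading non-zero coefficient. This is also the eventual sign of $P(a_1^\tau,\dots,a_k^\tau)$. As $h(a)\in S$, we obtain (1).

By Theorem~\ref{thm:transfer} we may now assume (1) and consider $\Csp(\Num(\Sigma))$. We translate an instance to the reals. Replace each $S\in\Sigma$ by $S^{\log}$, and keep $<$ and $L$. Add a variable $z$, and replace $x=0$ by $x=z$. Require $z\le x$ for all $x$, and $z<x$ if $x$ occurs in a constraint from $\Sigma$.

By (1), a solution over $\N$ gives a real solution: take logarithms of the positive values, and send $0$ and $z$ to $-1$. Conversely, if there is a real solution, then there is a rational one, and hence an integer one with $z=0$. For a large integer $\tau$, the map that sends $0$ to $0$ and each $u>0$ to $2^{\tau u}$ turns it into a solution over $\N$. The relations $<$ and $L$ are essentially convex, so (2) implies tractability by Theorem~\ref{thm:bjo}.

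If (2) fails for $S$, we reduce from the CSP of $(\mathbb R;x+y=w,\le,\{1\},S^{\log})$. Introduce variables $o<o'$. Replace $x+y=w$ by $M(x,y,w,o)$, replace $x=1$ by $x=o'$, and replace $S^{\log}$ by $S$. Add $M(x,x,x,x)$ for all variables, so that they are positive. In the real translation of this instance, an increasing affine map moves $o$ to $0$ and $o'$ to $1$. So it is satisfiable exactly when the given instance is, and Theorem~\ref{thm:bjo} yields NP-hardness.
\end{proof}

For instance, $ab\le cd$, $ab<cd$, and $ab\ne cd$ have both properties. Think of subsets of a finite set $u$ as events under the uniform distribution. Then $\Pr(x\mid y)\le\Pr(v\mid w)$ reads $|x\cap y|\,|w|\le|v\cap w|\,|y|$, and independence of $x$ and $y$ reads $|x\cap y|\,|u|=|x|\,|y|$. If the intersections in them are required to be non-empty, such constraints can be combined with $\Gamma_0$ and solved in polynomial time.

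\section{Concluding Remarks}
Tractable set constraints on finite sets allow a good deal of counting. Over the base $\Gamma_0$ one may compare sizes and require one set to be much larger than another. One may then add either linear congruences or comparisons of products of positive sizes. One may not bound a size from above by $\lambda$ times another, for any $\lambda>1$. For the Presburger expansions of $\Gamma_0$ the border between P and NP-completeness is now known exactly.

We have only aimed at polynomial time, and do not match the quadratic bound of~\cite{BH}. Equicardinality is used both in the passage to profiles and in the hardness proof. It would be interesting to classify the Presburger expansions of $\EI$ in which it is not pp definable. We also leave open whether the conditions of Theorem~\ref{thm:main} are decidable in the presence of congruences, and what happens when infinite sets are allowed.

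\end{document}
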